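# Memory cost of risk aversion in the adversarial Szilard engine

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent with risk aversion $r$ who knows the prior of an adversarial Szilard engine can secure a certainty-equivalent work equal to the Rényi divergence of order $\alpha=1/(1+r)$. We ask how closely this value can be approached when the prior is unknown and the engine has finitely many memory states. The box has $d$ partitions, and their optimal positions range over a fixed compact set with nonempty interior, away from the boundary. We prove that coming within $\epsilon$ per round requires $\Omega(\epsilon^{-(d+j)/2})$ states, where $j=\lceil(1-\alpha)d\rceil$, even with free randomness and an external clock. A clocked engine attains this bound up to logarithmic factors for every fixed $r\ge0$, apart from $d-1$ threshold values. The memory exponent is therefore a staircase in the Rényi order. For one partition and no clock, we determine the number of states up to constant factors, uniformly in $r$. It grows as $(1+r)^{1/3}/\epsilon$ until it saturates at $\epsilon^{-5/4}$.

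*Introduction.* Arcos, Faist, Sagawa and Oppenheim [1] map work extraction onto Kelly gambling, and show that each generalized free energy of positive order is the certainty equivalent of an explicit protocol. Their protocols have no memory, and the agent is assumed to know the prior. Among engines that know the prior, the risk parameter changes where the partitions go but not how large the engine is.

Here we remove the assumption of a known prior. With unlimited memory this costs little: the total loss over $n$ rounds is a Rényi redundancy, which is $\frac d2\ln n+O(1)$ for every fixed $r\geq0$ [2]. With finite memory there is a loss in every round, and we show that the risk parameter controls its scaling exponent. An engine that approaches the free energy of order $\alpha$ must, in effect, monitor a fraction $1-\alpha$ of the unknown parameters at a time. Parameters can only be monitored in whole numbers, so the exponent rises in steps.

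Inference with finite memory goes back to Cover and Hellman, and is surveyed in Ref. [3]. Cover [4] showed that a clock makes very small memories sufficient for hypothesis testing. Leighton and Rivest [5] proved that estimating a coin's bias to mean-square error $\epsilon$ without a clock takes $\Theta(1/\epsilon)$ states. For deterministic prediction of individual binary sequences, Meron and Feder [6] obtained a lower bound of order $\epsilon^{-5/4}$ and a construction with order $\epsilon^{-3/2}$ states. In thermodynamics, Refs. [7,8] relate the memory of an information engine to its mean work, and Ref. [9] treats the expected work of finite-state engines on individual inputs. These works measure performance by a mean or a worst case. To our knowledge, the dependence of the number of states on a finite risk aversion has not been determined before.

*The engine with finite memory.* Set $k_BT=1$. Bob's $d$ partitions divide the box into $d+1$ compartments with relative volumes $Q^B$. In round $t$, Charlie places the molecule in compartment $x_t\sim P$, independently of earlier rounds.

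Alice's engine has $M$ states and a fixed initial state. In state $m_t$ it moves the partitions to a full-support distribution $q_{t,m_t}$ and extracts the work
$$\ln\frac{q_{t,m_t}(x_t)}{Q^B(x_t)}.$$
It then moves to state $m_{t+1}$ with probability $T_t(m_{t+1}|m_t,x_t)$. The engine is *clocked* if $q$ and $T$ may depend arbitrarily on $t$, and *autonomous* if they do not depend on $t$. Memory updates are free in this model (see Appendix A).

The certainty equivalent of the total work $W_n$ is $W_{CE}=-\frac1r\ln\mathbb E_P\,e^{-rW_n}$. For known $P$, the optimal protocol is $g\propto P^\alpha(Q^B)^{1-\alpha}$, and it gives $W_{CE}=nD_\alpha(P\|Q^B)$ [1]. Put $\ell^g_t=\ln[g(x_t)/q_{t,m_t}(x_t)]$. Any engine falls short of the optimum by
$$
\mathcal L_n(g):=nD_\alpha(P\|Q^B)-W_{CE}=\frac1r\ln\mathbb E_g\exp\Big(r\sum_{t<n}\ell^g_t\Big),\tag{1}
$$
where $\mathbb E_g$ draws the outcomes from $g$. At $r=0$ the right-hand side is read as $\mathbb E_g\sum_t\ell_t^g$.

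We label priors by their optimal protocols. Fix a compact set $\mathcal G$ of full-support distributions with nonempty interior in the simplex. An engine has *deficit at most $\epsilon$* if
$$\limsup_{n\to\infty}\mathcal L_n(g)/n\le\epsilon\qquad\text{for all }g\in\mathcal G.$$
Let $M_{\rm cl}(\epsilon,r)$ and $M_{\rm aut}(\epsilon,r)$ be the smallest numbers of states of clocked and autonomous engines with this property. Our lower bounds apply a fortiori when all priors are allowed.

*Engines with a clock.* Our main result is the following.

**Theorem 1.** Fix $0\le r<\infty$ and let $j=\lceil dr/(1+r)\rceil$. There are constants $c,C>0$, depending on $r$ and $\mathcal G$, such that for all small $\epsilon$,
$$
\boxed{\;c\,\epsilon^{-(d+j)/2}\;\le\; M_{\rm cl}(\epsilon,r)\;\le\;\epsilon^{-(d+j)/2}\,\ln^C(1/\epsilon).\;}\tag{2}
$$
The lower bound holds for every $r\ge0$. The upper bound holds unless $r=k/(d-k)$ for some $k\in\{1,\dots,d-1\}$, in which case it holds with $j+1$ in place of $j$.

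For a box with three partitions, the theorem gives:

| Risk aversion | $r=0$ | $0<r<\frac12$ | $\frac12<r<2$ | $r>2$ |
|---|---|---|---|---|
| States, up to logarithms | $\epsilon^{-3/2}$ | $\epsilon^{-2}$ | $\epsilon^{-5/2}$ | $\epsilon^{-3}$ |

The mechanism can be described informally. Every coordinate of $g$ must be stored to precision $\sqrt\epsilon$. A coordinate that is being *monitored*, meaning updated by every sample, needs precision $\epsilon$. A risk-averse agent gives extra weight to runs in which her estimate is wrong and the monitored data fail to reveal it. In the logarithm of the moment in Eq. (1), an error in an unmonitored coordinate contributes $r$ times as much as the same error removes while it is monitored. If each coordinate is monitored for a fraction $f$ of the time, stability thus requires $f>r(1-f)$, that is, $f>1-\alpha$.

The lower bound does not assume that the engine works in this way. In Appendix B we extract, from any near-optimal engine, a vector-valued function of its state that behaves as a noisy counter. The noise has variance at most about $\alpha$ per coordinate, which forces the counter to move in $j$ dimensions. Appendix C converts this into a number of states by a transport argument, and Appendix D gives the matching engine.

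The lower bound also holds at any single horizon $n$ for which $\mathcal L_n\le n\epsilon$ on $\mathcal G$. In particular, a total loss of $O(\ln n)$ requires $\Omega((n/\ln n)^{(d+j)/2})$ states. For $r>d-1$ this is within a logarithmic factor of the $O(n^d)$ states needed to store all the counts.

*Engines without a clock.* For one partition, Theorem 1 gives the exponent $1$ at every $r>0$. An autonomous engine pays a further price that grows with $r$.

**Theorem 2.** Let $d=1$ and let $\mathcal G\subset(0,1)$ be a compact interval of positive length. For all small $\epsilon$ and all $0\le r<\infty$,
$$
\boxed{\;M_{\rm aut}(\epsilon,r)=\Theta\Big(\epsilon^{-1}\min\big\{(1+r)^{1/3},\,\epsilon^{-1/4}\big\}\Big).\;}\tag{3}
$$
The implied constants and the threshold for $\epsilon$ depend only on $\mathcal G$.

Since $\mathcal G$ is fixed, the corresponding priors become more strongly biased as $r$ grows. The case $r=0$ is the Leighton–Rivest law, and the plateau has the exponent of the Meron–Feder lower bound. The new feature is the cube-root law between them.

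Informally, the counter must subtract $g$ in each round, so its fractional part is a clock of frequency $g$. With $b$ states per unit of the counter, a typical frequency can be produced only with a phase variance of order $b^{-3}$ per round. The agent tolerates a variance of order $1/r$, which gives $b\sim r^{1/3}$. The proofs are in Appendices E and F.

*Conclusions.* The certainty equivalents of Ref. [1] can be approached without knowledge of the prior, at a memory cost set by the Rényi order. This gives the order a second operational role: $1-\alpha$ is the fraction of the unknown parameters that must be monitored.

Three questions remain open. At the $d-1$ thresholds, our upper and lower bounds differ by a factor $\epsilon^{-1/2}$, up to logarithms. For autonomous engines with $d\ge2$, the lower bound (2) applies, but we have no matching construction. Finally, our constructions do not cover optimal protocols arbitrarily close to the boundary of the simplex.

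## Appendix A: The deficit and the cost of memory updates

The definitions of $g$ and $D_\alpha$ give
$$P(x)Q^B(x)^r=e^{-rD_\alpha(P\|Q^B)}g(x)^{1+r}.$$
Inserting this for every round in $\mathbb E_P\,e^{-rW_n}$ proves Eq. (1). This is the sequential form of the identity of Ref. [10] used in Ref. [1]. By Jensen's inequality, $\mathcal L_n(g)$ is nondecreasing in $r$ at fixed $g$, and
$$
\mathcal L_n(g)\ge\sum_{t<n}\mathbb E_g\,D(g\|q_{t,m_t})\ge0.\tag{A1}
$$

Free updates only strengthen the lower bounds. They are also not needed for the clocked upper bound, by the following argument along the lines of Ref. [8].

Let $\tau_t$ be the law of $m_t$ when each outcome is drawn from the engine's own $q_{t,m_t}$. Set $\Pi(m,x,m')=\tau_t(m)q_{t,m}(x)T_t(m'|m,x)$. Bring a blank register quasi-statically to the law $T_t(\cdot|m,x)$ and quench its levels to zero. Then quench $(m,x)$ to the levels $-\ln\Pi(m,x|m')$, and bring it quasi-statically to a blank register and $Q^B$. The work extracted is
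$$\ln\frac{\tau_t(m)\,q_{t,m}(x)}{\tau_{t+1}(m')\,Q^B(x)}.$$
These terms sum to $W_n-\ln\tau_n(m_n)\ge W_n$. Erasing the memory at the end costs $\ln M$, once.

## Appendix B: A counter inside every near-optimal engine

In the appendices, $c$ and $C$ denote positive constants that may change from line to line.

Fix a closed ball $\mathcal G_0$ in the interior of $\mathcal G$, and let $g\in\mathcal G_0$. Expectations are under $g$ unless indicated. A bar denotes an additional average over $t=0,\dots,n-1$.

Choose $s(x)\in\mathbb R^d$ with $\mathbb Es=0$ and $\mathbb E\,ss^{\mathsf T}=I$. Then $|s|\le C$. For $\delta=K\sqrt\epsilon$, define distributions
$$g_0=g,\qquad g_i=g\,e^{\delta s_i-\psi_i}\quad(1\le i\le d),$$
where $\psi_i=\delta^2/2+O(\delta^3)$ normalizes $g_i$. We set $s_0=\psi_0=0$. For small $\epsilon$, all the $g_i$ lie in $\mathcal G$.

**Lemma 1.** For every $\eta>0$ there are $K,C,\epsilon_0$, depending only on $\eta$ and $\mathcal G$, such that the following holds for all $r>0$ and $\epsilon\le\epsilon_0$. Suppose that positive functions $V^i_t$ of the state, for $0\le i\le d$, satisfy
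$$
\mathbb E_{g_i}\big[e^{r\ell_t^{g_i}}V^i_{t+1}(m_{t+1})\,\big|\,m_t\big]\le V^i_t(m_t),\qquad
\mathbb E\ln\frac{V^i_0(m_0)}{V^i_n(m_n)}\le rn\epsilon.\tag{B1}
$$
Define $Y_t\in\mathbb R^d$ by $Y_t^i=-\frac\alpha\delta\ln[V^i_t(m_t)/V^0_t(m_t)]$. Then
$$Y_{t+1}-Y_t=s(x_t)+\xi_t+\zeta_t,$$
where $\xi_t$ and $\zeta_t$ are functions of $(m_t,x_t,m_{t+1})$ with
$$
\mathbb E[\xi_t|m_t]=0,\qquad\bar{\mathbb E}|\xi_t|^2\le(1+\eta)\,d\alpha,\qquad\bar{\mathbb E}|\zeta_t|\le C\sqrt\epsilon.\tag{B2}
$$

*Proof.* Let
$$U^i_t=r\ell^{g_i}_t+\ln\frac{V^i_{t+1}(m_{t+1})}{V^i_t(m_t)}+\delta s_i(x_t)-\psi_i.$$
Changing measure from $g_i$ to $g$ in (B1) gives $\mathbb E[e^{U^i_t}|m_t]\le1$, and hence $\mathbb E[U^i_t|m_t]\le0$. Since $\ell^{g_i}_t=\ell^g_t+\delta s_i-\psi_i$,
$$
Y^i_{t+1}-Y^i_t=s_i(x_t)-\frac{\psi_i}\delta-\frac\alpha\delta\,(U^i_t-U^0_t).\tag{B3}
$$
Using $\mathbb E\ell^g_t\ge0$ and the second condition in (B1),
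$$\kappa_i:=-\bar{\mathbb E}U^i_t\le r\epsilon+(1+r)\psi_i\le(\epsilon+\psi_i)/\alpha.$$
Thus $\phi(u)=e^u-1-u$ satisfies $\bar{\mathbb E}\phi(U^i_t)\le\kappa_i$.

Fix a small $a>0$. We have $\phi(u)\ge e^{-a}u^2/2$ for $|u|\le a$, and $\phi(u)\ge c_a|u|$ otherwise. Let $\tilde U^i_t$ be $U^i_t\mathbf 1[|U^i_t|\le a]$ minus its conditional mean given $m_t$. Then
$$\bar{\mathbb E}(\tilde U^i_t)^2\le2e^a\kappa_i,\qquad\bar{\mathbb E}|U^i_t-\tilde U^i_t|\le(1+2/c_a)\kappa_i.$$
The second bound uses $\bar{\mathbb E}\,|\mathbb E[U^i_t|m_t]|=\kappa_i$.

Put $\xi^i_t=-\frac\alpha\delta(\tilde U^i_t-\tilde U^0_t)$, and let $\zeta_t$ be the remainder in (B3). The bound on $\zeta_t$ follows at once. The triangle inequality gives
$$
\big(\bar{\mathbb E}(\xi^i_t)^2\big)^{1/2}\le\sqrt\alpha\,e^{a/2}\,\frac{\sqrt{2(\epsilon+\psi_i)}+\sqrt{2\epsilon}}{\delta}=\sqrt\alpha\,e^{a/2}\big(1+O(1/K)+O(\delta)\big).
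$$
Choose $a$ small, then $K$ large, then $\epsilon_0$ small. ∎

## Appendix C: Lower bound for clocked engines

Suppose that $\mathcal L_n\le n\epsilon$ at some horizon $n$. We use this at only finitely many distributions. The argument therefore covers engines of deficit at most $\epsilon/2$, by taking $n$ large.

For a constant $p\in(0,\frac12]$ chosen below, let
$$S_t(g)=\{m:|q_{t,m}-g|\le\sqrt{2\epsilon/p}\}.$$
By (A1) and Pinsker's inequality, $\overline{\Pr}[m_t\notin S_t(g)]\le p$. We will show that
$$
\frac1n\sum_{t<n}|S_t(g)|\ge c\,\epsilon^{-j/2}\qquad(g\in\mathcal G_0).\tag{C1}
$$
The ball $\mathcal G_0$ contains $c\epsilon^{-d/2}$ points whose sets $S_t(g)$ are disjoint for every $t$. Summing (C1) over these points proves the lower bound in Theorem 1.

For $r=0$ we have $j=0$, and (C1) is immediate. For $r>0$, apply Lemma 1 with
$$V^i_t(m)=\mathbb E_{g_i}\Big[\exp\Big(r\sum_{t\le t'<n}\ell^{g_i}_{t'}\Big)\,\Big|\,m_t=m\Big].$$
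Then (B1) holds, $Y_0$ is deterministic, and $Y_n=0$. Write
$$\beta_t=s(x_t)+\xi_t,\qquad B_{t,m}=\mathbb E[\beta_ts(x_t)^{\mathsf T}|m_t=m].$$
Let $\sigma_{t,m}$ be the $j$th largest singular value of $B_{t,m}$, and let $\pi_t$ be the law of $m_t$.

*The counter moves in $j$ dimensions.* Bessel's inequality bounds the Frobenius norm:
$$\|B_{t,m}-I\|_F^2\le\mathbb E[|\xi_t|^2\,|\,m_t=m].$$
On a subspace of dimension $d-j+1$ we have $|B_{t,m}e|\le\sigma_{t,m}|e|$. Hence
$$\|B_{t,m}-I\|^2_F\ge(d-j+1)(1-\sigma_{t,m})_+^2.$$
The definition of $j$ gives $d\alpha<d-j+1$. For small $\eta$, (B2) therefore yields
$$\bar{\mathbb E}(1-\sigma_{t,m_t})_+^2\le\frac{(1+\eta)d\alpha}{d-j+1}<1.$$
By Markov's inequality, we can choose $p$ so that
$$
\overline{\Pr}[\sigma_{t,m_t}\ge p]\ge3p.\tag{C2}
$$

*Such motion spreads the state.* We use the maximal correlation functional of optimal transport,
$$\Psi(Y)=\max\mathbb E\langle Y,Z\rangle,$$
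where the maximum is over couplings of $Y$ with a uniform point $Z$ of the unit ball of $\mathbb R^d$. It vanishes on constants and satisfies $|\Psi(Y)-\Psi(Y')|\le\mathbb E|Y-Y'|$. The next lemma is a discrete relative of the Alexandrov–Bakelman–Pucci–Krylov occupation estimate for diffusions.

**Lemma 2.** $\Psi(Y_t+\beta_t)\ge\Psi(Y_t)+c\,\mathbb E\big[\sigma_{t,m_t}\,\pi_t(m_t)^{1/j}\big]$.

*Proof.* Couple $m_t$ with $Z$ so as to attain $\Psi(Y_t)$, and condition on $m_t=m$. Abbreviate $\pi=\pi_t(m)$ and $B=B_{t,m}$. Let $f_1,\dots,f_j$ be the leading left singular vectors of $B$.

The conditional density of $(\langle f_k,Z\rangle)_{k\le j}$ is at most $C/\pi$. So the cube of side $c\pi^{1/j}$ centred at the coordinatewise medians $\mu_k$ has probability at most $\frac12$. Consequently, for some $k$,
$$\mathbb E|\langle f_k,Z\rangle-\mu_k|\ge c\pi^{1/j}.$$
The variable $\chi=\operatorname{sign}(\langle f_k,Z\rangle-\mu_k)$ has mean zero. The vector $z=\mathbb E[\chi Z]$ thus satisfies $\langle f_k,z\rangle\ge c\pi^{1/j}$, and so $|B^{\mathsf T}z|\ge c\,\sigma_{t,m}\pi^{1/j}$.

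Choose a unit vector $e$ with $\langle z,Be\rangle=|B^{\mathsf T}z|$. Given $m$, couple $(x_t,m_{t+1})$ with $Z$ through the density
$$1+\chi\,\langle e,s(x_t)\rangle/\max|s|$$
relative to the product of their conditional laws. This density is nonnegative and preserves both marginals. Since $\mathbb E[\beta_t|m]=0$, it gives
$$\mathbb E[\langle\beta_t,Z\rangle|m]=|B^{\mathsf T}z|/\max|s|.$$
Averaging over $m$ proves the lemma. ∎

Now $\Psi(Y_{t+1})\ge\Psi(Y_t+\beta_t)-\mathbb E|\zeta_t|$ and $\Psi(Y_0)=\Psi(Y_n)=0$. Summing Lemma 2 over $t$ gives
$$\bar{\mathbb E}\big[\sigma_{t,m_t}\pi_t(m_t)^{1/j}\big]\le C\sqrt\epsilon.$$
So, for a large constant $C'$, the event that $\sigma_{t,m_t}\ge p$ and $\pi_t(m_t)>C'\epsilon^{j/2}$ has time-averaged probability at most $p$. Together with (C2), this shows that
$$\overline{\Pr}\big[m_t\in S_t(g),\ \pi_t(m_t)\le C'\epsilon^{j/2}\big]\ge p.$$
The left-hand side is at most $C'\epsilon^{j/2}\frac1n\sum_t|S_t(g)|$, which proves (C1).

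## Appendix D: Near-optimal clocked engines

*Risk neutrality.* For $r=0$ we adapt the rare-pattern idea of Ref. [4]. Take $O(\epsilon^{-d/2})$ rational distributions $q_k$, bounded away from the boundary, such that $\min_kD(q_k\|g)\le\epsilon$ on $\mathcal G$. Divide time into blocks of length $N$, a common multiple of their denominators, and assign the blocks cyclically to the indices $k$.

The engine stores an index $i$ and applies $q_i$. One more bit records whether the current block has so far matched a fixed word of type $q_k$. After a complete match, the engine sets $i=k$ with probability $(d+1)^{-N}\prod_xq_k(x)^{-Nq_k(x)}\le1$.

A block assigned to $k$ thus sets $i=k$ with probability $p_k=(d+1)^{-N}e^{-ND(q_k\|g)}$. In the long run $\Pr[i=k]\le p_k/\max_{k'}p_{k'}$. This is at most $e^{-N\epsilon}$ whenever $D(q_k\|g)>2\epsilon$. Since $D(g\|q_k)\le CD(q_k\|g)$, a large $N$ gives deficit $O(\epsilon)$.

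*Coordinates.* Now let $r>0$, and let $j\le d$ be any integer with $f:=j/d>r/(1+r)$. Label the outcomes $1,\dots,d+1$. Describe a distribution by its conditional probabilities $\Pr[x=i\,|\,x\ge i]$ for $i\le d$. Let $u$ be these coordinates for $g$, let $a$ be the engine's estimate, and put $\Delta=a-u$.

Fix a power of two $\gamma$ with $u_i\in[3\gamma,1-3\gamma]$ throughout $\mathcal G$, and put $I=[2\gamma,1-2\gamma]$. Derivative bounds below are uniform over $a\in[\gamma,1-\gamma]^d$. Define
$$
v_i=\mathbf 1[x\ge i],\qquad z_i=\mathbf 1[x=i],\qquad \nu_i=z_i-a_iv_i,
$$
$$
\lambda_i=z_i\ln\frac{u_i}{a_i}+(v_i-z_i)\ln\frac{1-u_i}{1-a_i}.
$$
With $\theta(p)=\ln\frac p{1-p}$ and the binary divergence $D_i=D(a_i\|u_i)$, we have
$$
\lambda_i+\nu_i\,[\theta(a_i)-\theta(u_i)]=-v_iD_i.\tag{D1}
$$

*The engine.* Let $L$ be a large power of two. A *block* has $N=\lceil K\ln L\rceil$ rounds, where $K$ is a constant. A *phase* has $\tau=\lceil L/N^2\rceil$ blocks. The monitored set $J$ cycles through the $d$ cyclic shifts of $\{1,\dots,j\}$, one per phase. Let $h$ be the largest power of two not exceeding $1/(N\sqrt L)$.

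The engine stores the outcome counts of the current block and an estimate $a\in I^d$. Monitored coordinates lie in $\mathbb Z/L$, and the others lie in $h\mathbb Z$. It therefore has at most
$$
C\,L^{j}\,(N\sqrt L)^{d-j}\,(N+1)^{d+1}\tag{D2}
$$
states.

Within a block, coordinate $i$ sees the bits $z_i$ of the rounds with $v_i=1$. It predicts them sequentially with a mixture: weight $1-1/L$ on bias $a_i$, and weight $1/L$ on a uniformly random bias. These $d$ predictions are the coordinates of the protocol applied. The block's loss $\sum_t\ell^g_t$ is a sum over $i$, and each component of the mixture bounds the $i$th term. That term is at most
$$
\min\Big\{\sum_t\lambda_i(x_t)+\frac2L,\ \ \ln\big(L(N+1)\big)\Big\}.\tag{D3}
$$

At the end of a block, the engine adds $\frac1L\sum_t\nu_i(x_t)$ to each $a_i$ with $i\in J$. It rounds the result randomly and without bias to the neighbouring points of $\mathbb Z/L$, or of $h\mathbb Z$ if the phase is ending. Finally it clips the result to $I$.

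*Average drift.* Let $\Phi(a)=(1+r)\sum_iD_i$. Let $\chi(a)\in[0,1]$ be a smooth function of $\Delta$, equal to $1$ for $|\Delta|\le\kappa/2$ and to $0$ for $|\Delta|\ge\kappa$. Define
$$
X_J=\sum_{i\in J}\big(r\lambda_i+\nu_i\,\partial_i\Phi\big)+r\chi\sum_{i\notin J}\lambda_i,\qquad\Lambda_J(a)=\ln\mathbb E_g\,e^{X_J}.
$$
By (D1), the term for $i\in J$ equals $-\lambda_i-(1+r)v_iD_i$. Let $\bar\Lambda$ be the average of $\Lambda_J$ over the $d$ monitored sets. We claim that, for small $\kappa$, there is $c_0>0$ with
$$
\bar\Lambda(a)\le-2c_0|\Delta|^2.\tag{D4}
$$

First let $|\Delta|\le\kappa$, and put $e_i=\Delta_i^2\,\mathbb Ev_i/[2u_i(1-u_i)]$. The variables $z_i-u_iv_i$ are centred and uncorrelated. Hence, up to $O(|\Delta|^3)$, both $\mathbb E\lambda_i$ and $\mathbb E[v_iD_i]$ equal $e_i$, and the covariance matrix of the $\lambda_i$ is $\operatorname{diag}(2e_i)$. Thus
$$\Lambda_J=-(1+r)\sum_{i\in J}e_i+r\chi(1+r\chi)\sum_{i\notin J}e_i+O(|\Delta|^3),$$
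with a remainder uniform in $\chi\in[0,1]$. Averaging gives
$$\bar\Lambda\le-(1+r)\,[f-r(1-f)]\sum_ie_i+O(|\Delta|^3).$$
The bracket is positive, so (D4) holds in this range once $\kappa$ is small.

Next let $|\Delta|\ge\kappa$, so that $\chi=0$. The function $g\,e^{-\sum_{i\in J}\lambda_i}$ is the distribution $g'$ with coordinates $a_i$ on $J$ and $u_i$ elsewhere. It gives probability at least $\gamma^d$ to $x=d+1$, where every $v_i=1$. Hence
$$\Lambda_J=\ln\mathbb E_{g'}\exp\Big(-(1+r)\sum_{i\in J}v_iD_i\Big)\le-c\sum_{i\in J}\Delta_i^2.$$
This completes the proof of (D4).

*A potential for the schedule.* We use the perturbed test function method of stochastic averaging. If $J_k$ is the monitored set in block $k\ge0$, put $H_k=L\Phi+\Gamma_k$, where
$$
\Gamma_k=-N\sum_{k'<k}(\Lambda_{J_{k'}}-\bar\Lambda)+c_0N\,(k\bmod\tau)\,|\Delta|^2.
$$
The sum vanishes over a full period of $d\tau$ blocks. Each $\Lambda_J$ is smooth and of order $|\Delta|^2$. Therefore
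$$|\nabla\Gamma_k|\le CL|\Delta|/N,\qquad\|\nabla^2H_k\|\le CL.$$
For large $L$, the derivative $\partial_iH_k$ has the sign of $\Delta_i$ whenever $a_i\notin I$. So clipping does not increase $H_k$.

Consider block $k$, with initial estimate $a$ and final estimate $a'$. Let $h_k\in\{1/L,h\}$ be its rounding step and $\varrho$ its rounding error. Taylor's theorem gives
$$
H_{k+1}(a')-H_{k+1}(a)\le\sum_t\sum_{i\in J}\nu_i(x_t)(\partial_i\Phi+\omega_i)+\langle\nabla H_{k+1}(a),\varrho\rangle+C\Big(\frac{N^2}L+Lh_k^2\Big),
$$
where $\omega=\nabla\Gamma_{k+1}(a)/L=O(|\Delta|/N)$. Three estimates control the exponential moment.

1. By Hoeffding's lemma, applied conditionally on the outcomes, rounding adds at most $CL^2h_k^2|\Delta|^2$ to its logarithm.
2. Use the first bound of (D3) for $i\in J$, and a combination of the two bounds with weights $\chi$ and $1-\chi$ for $i\notin J$. Since $1-\chi\le4|\Delta|^2/\kappa^2$, the block's loss is at most
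$$\sum_t\Big(\sum_{i\in J}\lambda_i+\chi\sum_{i\notin J}\lambda_i\Big)+\frac CL+C|\Delta|^2\ln L.$$
3. We have $\ln\mathbb E_g\exp(X_J+\sum_{i\in J}\omega_i\nu_i)\le\Lambda_J+C|\Delta|^2/N$. Indeed, $\mathbb E_g\nu_i=O(|\Delta|)$, and this remains true after any exponential tilt of size $O(|\Delta|)$.

Let $\mathbf 1_k$ indicate the last block of a phase. Adding $H_{k+1}(a)-H_k(a)$ replaces $N\Lambda_J$ by $N\bar\Lambda+c_0N(1-\tau\mathbf 1_k)|\Delta|^2$. With (D4), we obtain
$$
\begin{aligned}
\ln\mathbb E_g\Big[e^{r\sum_t\ell_t^g+H_{k+1}(a')-H_k(a)}\,\Big|\,a\Big]\le{}&(C\ln L-c_0N)|\Delta|^2+\frac{CN^2}{L}\\
&+\mathbf 1_k\big[(CL^2h^2-c_0N\tau)|\Delta|^2+CLh^2\big].
\end{aligned}
$$
Here $C$ does not depend on $K$. Take $K\ge C/c_0$, and note that $L^2h^2\le\tau$. Both coefficients of $|\Delta|^2$ are then nonpositive for large $L$.

The remaining terms amount to $O(N/L)$ per round. The potentials are bounded uniformly in $k$, so iterating over blocks gives deficit $O(\ln L/L)$. Taking $L$ to be a large multiple of $\epsilon^{-1}\ln(1/\epsilon)$ in (D2) completes the proof of Theorem 1. ∎

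## Appendix E: Lower bound for autonomous engines

Now $x\in\{0,1\}$, and we identify a distribution with its probability of $1$. Constants in Appendices E and F do not depend on $r$. Let
$$S(g)=\{m:|q_m-g|\le\sqrt{2\epsilon}\}.$$
These sets are disjoint for values of $g$ at least $3\sqrt\epsilon$ apart. By Pinsker's inequality, any law $\pi$ with $\sum_m\pi(m)D(g\|q_m)\le\epsilon$ has $\pi(S(g))\ge\frac34$.

*Bounded risk aversion.* We first recall why $M\ge c/\epsilon$, following the use of the Markov chain tree theorem in Ref. [5].

By (A1), the limiting time-averaged law of the state gives mass at least $\frac34$ to $S(g)$. Take a grid in $\mathcal G$ of spacing $3\sqrt\epsilon$. Add a small probability of restarting, which makes the chain irreducible on its reachable states. If this probability is small enough, the stationary laws $\pi_g$ at neighbouring grid points are at total variation distance at least $\frac13$.

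The tree theorem gives
$$\pi_g(m)\propto\sum_{k=0}^{M-1}c_{mk}e^{k\theta(g)},\qquad c_{mk}\ge0.$$
So $\pi_g$ is a marginal of an exponential family on pairs $(m,k)$. The symmetrized relative entropy between neighbouring members of this family is
$$(\theta(g')-\theta(g))\,(\mathbb E_{g'}k-\mathbb E_gk),$$
and it is at least $c$. Hence $\mathbb E_gk$ increases by $c/\sqrt\epsilon$ at each of $c/\sqrt\epsilon$ grid steps. Since $k<M$, we get $M\ge c/\epsilon$.

*Large risk aversion.* Put
$$b=\lfloor c_1\min\{\alpha^{-1/3},\epsilon^{-1/4}\}\rfloor,$$
with $c_1$ small. If $b<2$, the previous bound suffices, so assume $b\ge2$.

Restrict to a closed communicating class reachable from the initial state. Such a class does not depend on $g$. On it, the matrix
$$A_g(m,m')=\sum_xg(x)^{1+r}q_m(x)^{-r}T(m'|m,x)$$
has spectral radius at most $e^{r\epsilon}$, by Eq. (1). Let $V^g$ be its positive right eigenvector. Start the chain in its stationary law $\pi$ under $g\in\mathcal G_0$. Then $V^i_t=e^{-rt\epsilon}V^{g_i}$ satisfies (B1). Jensen's inequality in (B1) also gives $\mathbb E\ell^g_t\le\epsilon$, so $\pi(S(g))\ge\frac34$.

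After rescaling, Lemma 1 provides a time-independent function $y$ such that $Y_t=y(m_t)$ obeys
$$
Y_{t+1}-Y_t=x_t-g+\xi_t+\zeta_t,\qquad\mathbb E[\xi_t|m_t]=0,\quad\mathbb E\xi_t^2\le C\alpha,\quad\mathbb E|\zeta_t|\le C\sqrt\epsilon.
$$
Call a state $m$ *regular* if $\mathbb E[|\xi_t|\,|\,m]\le g(1-g)$. The other states have total probability at most $C\alpha\le Cc_1^3$. At a regular state, $\beta=x_0-g+\xi_0$ satisfies $\mathbb E[|\beta|\,|\,m]\ge g(1-g)$.

The next step is a discrete form of Tanaka's formula. For any real $z$, stationarity gives
$$\mathbb E\big[|Y_0+\beta-z|-|Y_0-z|\big]\le\mathbb E|\zeta_0|.$$
The conditional expectation of the bracket given $m_0$ is always nonnegative, by convexity. It is at least $g(1-g)/2$ if $m_0$ is regular and $|Y_0-z|\le g(1-g)/4$. Therefore, for every interval $F$ of length at least $1$,
$$
\Pr[m_0\text{ regular},\ Y_0\in F]\le C|F|\sqrt\epsilon.\tag{E1}
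$$

Let $\kappa=|\mathcal G_0|/4$. Call $g$ *admissible* if $tg$ is at distance at least $\kappa/b$ from the integers for all $1\le t\le b$. The inadmissible set has measure at most $2\kappa$. So $\mathcal G_0$ contains $c\epsilon^{-1/2}$ admissible points that are $3\sqrt\epsilon$ apart. Fix one of them.

Write $Y_t=Y_0+N_t-tg+\mathcal E_t$, where $N_t=x_0+\dots+x_{t-1}$. The $\xi_t$ are martingale differences, so for $t\le b$,
$$\mathbb E|\mathcal E_t|\le C(\sqrt{b\alpha}+b\sqrt\epsilon)\le Cc_1^{3/2}/b.$$
For small $c_1$, the following event thus has probability at least $\frac12$ for each $t\le b$:
$$
m_0\text{ is regular},\qquad m_t\in S(g),\qquad|Y_0+N_t-tg-y(m_t)|<\frac\kappa{2b}.
$$

Given $m_0$ and a final state $m$, admissibility implies that at most one pair $(t,N_t)$ with $1\le t\le b$ satisfies the last inequality. The count $N_t$ is binomial and independent of $m_0$. For $t\ge b/2$, the standard local bound on binomial probabilities shows that this pair has probability at most
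$$Cb^{-1/2}\exp\big[-c\,(y(m)-Y_0)^2/b\big].$$
Summing over $b/2\le t\le b$ and applying (E1) to intervals of length $\sqrt b$, we find
$$
\frac b4\le\sum_{m\in S(g)}\frac C{\sqrt b}\,\mathbb E\Big[\mathbf 1[m_0\text{ regular}]\,e^{-c(y(m)-Y_0)^2/b}\Big]\le C\sqrt\epsilon\,|S(g)|.
$$
Summing over the admissible points gives $M\ge cb/\epsilon$, which is the lower bound in Theorem 2.

## Appendix F: Near-optimal autonomous engines

By monotonicity in $r$, we may assume $r\ge1$. Fix a power of two $\gamma$ with $\mathcal G\subset I=[2\gamma,1-2\gamma]$, and let $L$ be a large power of four. Choose $c_2\in(0,1]$ such that $D(p\|g)\ge c_2(\theta(g)-\theta(p))^2$ for $p,g\in I$. Put $R=4r/c_2$.

*Cells.* For a dyadic interval $F\subset I$ of width $w\le\gamma$, consider the two adjacent closed intervals of the same width. Let $B(F)$ be the least integer such that each of them contains a fraction with denominator at most $B(F)$. Clearly $B(F)\le1/w$. Passing to unreduced fractions, we can choose both denominators in $[B(F)/2,B(F)]$.

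Let $w_0$ be the largest power of two not exceeding $\max\{\gamma R^{-2/3},L^{-1/2}\}$. Divide $I$ into dyadic intervals of width $w_0$. Keep bisecting each interval until
$$
Rw^2B(F)\le1\qquad\text{or}\qquad w=L^{-1/2}.\tag{F1}
$$
The resulting intervals are the *cells*.

*The engine.* The engine holds a level $y$ and applies $q=y/L$. It approximates the exponentially decaying memory of Ref. [6], and runs in cycles.

At the start of a cycle, $y$ is an integer and $p=y/L$ lies in a cell $F$ of width $w$. Write $B=B(F)$. The engine picks one of the cell's two fractions $a/b$ at random, with probabilities such that $\mathbb E(a-bp)=0$. This is possible because the fractions lie on opposite sides of $p$. Note that $|a-bp|\le2wB$.

For $b$ rounds, the engine updates $y\mapsto y+x-a/b$. The level is then an integer again, and it is clipped to $LI$. The choice for the next cycle is made in the same transition.

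The state consists of the cell, the fraction, the time $t$ within the cycle, and the integer $y+ta/b$. This integer takes at most $wL+B+1\le3wL$ values. Hence
$$
M\le6L\sum_{\text{cells}}w\,B(F).\tag{F2}
$$

*The deficit.* Let $H(y)=L\,D(y/L\,\|\,g)$, which clipping does not increase. Put $u=a/b$ and $\vartheta=\theta(g)-\theta(p)$. Taylor's theorem gives, in each round,
$$
\begin{aligned}
\ell^g_t+H(y+x_t-u)-H(y)&\le u\ln\frac gq+(1-u)\ln\frac{1-g}{1-q}+\frac CL\\
&=(u-p)\vartheta-D(p\|g)+D(p\|q)+(u-p)[\theta(p)-\theta(q)]+\frac CL.
\end{aligned}
$$
We have $|q-p|\le B/L\le L^{-1/2}$, $|u-p|\le2w$ and $wB\le1$. So the third and fourth terms are $O(1/L)$. Over a whole cycle, the loss plus the change in $H$ is therefore at most
$$
G+Cb/L,\qquad G=(a-bp)\vartheta-\tfrac12c_2B\vartheta^2.
$$

If the first condition in (F1) holds, Hoeffding's lemma gives
$$\ln\mathbb E\,e^{rG}\le2r^2w^2B^2\vartheta^2-\tfrac12rc_2B\vartheta^2\le0.$$
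If the second holds, then $G\le2w^2B/c_2\le Cb/L$ surely.

In both cases, $\exp\big(r[\sum_{t<n}\ell_t^g+H(y_n)-Cn/L]\big)$ is a supermartingale along the ends of cycles. The potential and the loss within one cycle are bounded, so the deficit is at most $C/L$.

*The number of states.* We first show that dyadic intervals of width $w$ with $B(F)>t$ have total length at most $C/(t^2w)$. This is trivial for $t<1$.

For $t\ge1$, a neighbour of such an interval lies between consecutive Farey fractions of order $\lfloor t\rfloor$. Their denominators $b\le b'$ satisfy $b'>t/2$, and their distance is $1/(bb')>w$. Hence $b<2/(tw)$. For each $b$ there are at most $4b$ such gaps, each of length at most $2/(bt)$. Summing over $b$ proves the claim.

Integrating over $t$, any family of intervals of width $w$ and total length $\mu$ satisfies
$$
\sum_F w\,B(F)\le\int_0^\infty\min\Big\{\mu,\frac C{t^2w}\Big\}\,dt\le C\sqrt{\mu/w}.
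$$
The cells of width $w_0$ thus contribute at most $Cw_0^{-1/2}$ to the sum in (F2).

A cell of width $w<w_0$ has a parent with $B>1/(4Rw^2)$. Such cells have total length at most $CR^2w^3$, and so contribute at most $CRw$. They occur only if $w_0\le R^{-2/3}$. In that case their total contribution over all dyadic $w$ is at most $CRw_0\le Cw_0^{-1/2}$. We conclude that
$$
M\le CLw_0^{-1/2}\le CL\min\{R^{1/3},L^{1/4}\}.
$$
Taking $L$ to be a large multiple of $1/\epsilon$ completes the proof of Theorem 2. ∎
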